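# Extreme value laws for conditional U-statistics smoothed by Dirichlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the limit law of the studentized maximal deviation $T_n$ of a conditional U-statistic of order $m$, smoothed by a Dirichlet kernel with bandwidth $b$ on the $d$-dimensional simplex. The supremum covers the closed simplex as soon as $nb^d\ge\log^2n$. For $m\ge2$ the error field has long-range dependence, and the Bickel–Rosenblatt centering is incorrect. Under a margin condition, and with $L=\log(1/b)$, the statistic $T_n^2$ has a Gumbel limit after centering at
$$mdL+(md-2m+1)\log L+2(m-1)\log\log L+O(1).$$
The bounded term is given exactly by the average volume of a family of polytopes. For $m=2$ we obtain a Gumbel limit for almost every design in every dimension, with explicit constants for Kendall's kernel. For the beta kernel with $m\ge3$, a uniform design and a response independent of the covariate, the limit exists and is not Gumbel. We also obtain asymptotically exact simultaneous confidence bands.

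**Keywords:** asymmetric kernels; conditional U-statistics; confidence bands; Dirichlet kernel; maximal deviation; Poisson approximation

**Mathematics Subject Classification:** 60F05, 60G70, 62G08, 62G15

## 1. Introduction

The U-statistics of Hoeffding [14] estimate quantities that involve several observations at once, such as variances and rank correlations. In [24], Stute introduced their conditional version, a kernel estimator of
$$r(x)=\mathbb E\big(\varphi(Y_1,\dots,Y_m)\mid X_1=x_1,\dots,X_m=x_m\big),\qquad x=(x_1,\dots,x_m),$$
and proved pointwise limit theorems. Upper bounds for the uniform error were obtained by Sen [22] and, uniformly in the bandwidth, by Dony and Mason [12].

For covariates that are proportions, Aitchison and Lauder [1] proposed the Dirichlet kernel. Its univariate case is the beta kernel of Chen [6], and its asymptotic theory for densities is developed in [20]. In [5], Bouzebda, Nezzal and Elhattab used this kernel for conditional U-statistics. They gave a pointwise central limit theorem and a bound of order $|\log b|^m(\log n)^{3/2}b^{-m(d+1/2)}n^{-1/2}$ for the uniform stochastic error. They left the distribution theory of the whole process for future work.

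Simultaneous inference on $r$ depends on the law of the maximal deviation. For $m=1$ and convolution kernels, this is the subject of the theorem of Bickel and Rosenblatt [3] and its regression version [16]. Gumbel limits are also known for U-processes whose arguments are all localized at the same point [13, 18]. In [7], Chen and Kato approximate general U-process suprema by Gaussian and bootstrap suprema, without identifying their limits. To our knowledge, no limit law is available for the supremum over $(x_1,\dots,x_m)$ with $m\ge2$, for any smoothing kernel, or over the closed simplex with $m=1$.

This paper provides both. The difficulty is that the errors at two tuples with a common component stay correlated, however far apart the other components are. A large studentized error is assembled from $m$ separate peaks of the noise, at points that contribute almost equally to the variance. The total height can be shared among the peaks in many ways, and the admissible shares form a polytope. Its volume determines the centering.

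Part of this mechanism has appeared elsewhere. Matthews and Rukhin [19] and Jammalamadaka and Janson [15] found a triple-logarithmic correction for the diameter of a spherically symmetric sample. We follow [15] in truncating heights before applying Poisson approximation. Constraints indexed by subsets of coordinates occur in the nonhierarchical random energy model of Bolthausen and Kistler [4]; see [17] for critical hierarchical models. In our problem the constraints depend on the position and on the geometry of the influence functions.

Section 2 introduces the estimator and the conditions. Section 3 states the limit theorems. Section 4 treats confidence bands and Kendall's kernel, Section 5 gives a non-Gumbel limit, and Section 6 concludes. All proofs are in Appendix-1, and the results we quote are stated in Appendix-2.

## 2. Preliminaries and estimation procedure

Let $\mathbb S=\{s\in[0,1]^d:s_1+\dots+s_d\le1\}$ and $s_0=1-s_1-\dots-s_d$. The *coordinates* of $s$ are $s_0,\dots,s_d$. Put
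$$\sqrt s=(\sqrt{s_0},\dots,\sqrt{s_d}),\qquad \psi(s)=(s_0\cdots s_d)^{-1/2},\qquad V(ds)=\psi(s)\,ds .$$
The map $s\mapsto\sqrt s$ carries $V$ to a multiple of spherical measure. Hence a ball of radius $\delta\le1$ for the Hellinger distance $|\sqrt s-\sqrt{s'}|$ has $V$-measure of order $\delta^d$.

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with $X_i\in\mathbb S$. The Dirichlet kernel and the estimator of [5] are
$$K_s(z)=\Gamma(b^{-1}+d+1)\prod_{i=0}^d\frac{z_i^{s_i/b}}{\Gamma(s_i/b+1)},\qquad
\widehat r_n(x)=\frac{\sum\varphi(Y_{i_1},\dots,Y_{i_m})\prod_jK_{x_j}(X_{i_j})}{\sum\prod_jK_{x_j}(X_{i_j})},$$
where the sums run over distinct indices. As in [5], we center at the ratio $r_b(x)$ of the expected numerator to the expected denominator.

We studentize by the infinitesimal jackknife. Let $W_i(s)=K_s(X_i)/\sum_kK_s(X_k)$. Fix the $j$th argument of $\varphi$ at $y$, integrate the $k$th against $\sum_iW_i(x_k)\delta_{Y_i}$ for each $k\ne j$, and subtract $\widehat r_n(x)$. Call the result $\widehat g_j(y;x)$, and set
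$$\widehat h_i(x)=\sum_{j=1}^mW_i(x_j)\widehat g_j(Y_i;x),\qquad \widehat s_n^{\,2}(x)=\sum_{i=1}^n\widehat h_i(x)^2 .$$
The effective sample size at $s$ is $N(s)=nb^{d/2}\prod_{i=0}^d(s_i+b)^{1/2}$. We study
$$T_n=\sup_{x\in\mathbb S_n^m}\frac{|\widehat r_n(x)-r_b(x)|}{\widehat s_n(x)},\qquad \mathbb S_n=\{s\in\mathbb S:N(s)\ge\log^2n\}.$$
Since $N(s)\ge nb^d$, we have $\mathbb S_n=\mathbb S$ whenever $nb^d\ge\log^2n$.

### 2.1. Conditions and comments

**(C.1)** The function $\varphi$ is bounded, measurable and symmetric. The density $f$ of $X$ is positive and $C^\infty$ on $\mathbb S$.

**(C.2)** Given $X=s$, the response has a density $p_s$ with respect to a $\sigma$-finite measure $\mu$, and $s\mapsto\sqrt{p_s}$ is $C^\infty$ from $\mathbb S$ to $\mathcal H=L^2(\mu)$.

Let $g_j(y;x)$ be the integral of $\varphi-r(x)$ with the $j$th argument fixed at $y$ and the $k$th integrated against $p_{x_k}\,d\mu$, $k\neq j$. Put $G_j(x)=g_j(\cdot\,;x)\sqrt{p_{x_j}}\in\mathcal H$.

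**(C.3)** $G_j(x)\ne0$ for all $j$ and all $x\in\mathbb S^m$.

**(C.4)** For some $\eta\in(0,1/20)$, $b\le n^{-\eta}$ and $nb^{d/2}\ge n^{2\eta}$.

**Comments:** Condition (C.3) is the usual nondegeneracy of a U-statistic. Condition (C.4) does not involve $m$. It allows every bandwidth $b=n^{-a}$, $a>0$, for which the pointwise variance tends to zero. Conditions (C.1)–(C.4) are assumed throughout.

## 3. Maximal deviation of conditional U-statistics

We write
$$L=\log(1/b),\qquad u=\sqrt{dL},\qquad \ell=\log u,\qquad \kappa=2^{-d/2}(2\pi)^{-(d+1)/2}.$$
We say that *the Gumbel law holds with centering $a_n$* if
$$\mathbb P(T_n^2\le a_n+2t)\to\exp(-e^{-t})\qquad\text{for all }t\in\mathbb R .$$

### 3.1. Nonparametric regression estimation

For $m=1$ the centering does not depend on the model.

**Theorem 3.1.** *If $m=1$, the Gumbel law holds with*
$$a_n=dL+(d-1)\log(dL)-(2d-1)\log2-2\log\Gamma\big(\tfrac{d+1}2\big).$$
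*For the beta kernel, $a_n=\log(1/(2b))$.*

### 3.2. Conditional U-statistics of arbitrary order

For $x$ in the interior of $\mathbb S^m$, define
$$e_j=\frac{G_j}{\|G_j\|},\qquad \sigma_j^2=\frac{\|G_j\|^2\psi(x_j)}{f(x_j)},\qquad \lambda_j=\log\sigma_j^2,\qquad \beta_j=\frac{\sigma_j}{(\sum_k\sigma_k^2)^{1/2}} .$$
When the $x_j$ are distinct, $\beta_j^2$ is the share of the asymptotic variance due to the $j$th argument. We call $x$ *balanced* if $\lambda_1(x)=\dots=\lambda_m(x)$. Set
$$Q(x)=\frac{u^2}2\sum_j\big(\sqrt m\,\beta_j(x)-1\big)^2,\qquad \nu(dx)=\frac2{m!}u^{md}e^{-Q(x)}V^m(dx),\qquad \Lambda=\nu(\mathbb S^m).$$
Unless stated otherwise, $J$ denotes a nonempty proper subset of $\{1,\dots,m\}$, and $\theta(J)=\sum_{j\in J}\theta_j$. Define a pseudometric and a local entropy by
$$D_J(x,x')=\sum_{j\in J}\Big(|\sqrt{x_j}-\sqrt{x_j'}|+\min_\pm\|e_j(x)\pm e_j(x')\|\Big),$$
$$H_J(x)=-\log\Big(\frac1\Lambda\int e^{-uD_J(x,x')}\nu(dx')\Big).$$
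Finally, put
$$\mathcal P(x)=\Big\{\theta\in\mathbb R^m:\ \sum_j\theta_j=\log\Lambda+Q(x),\quad \theta(J)\le H_J(x)\text{ for all }J\Big\},\qquad \Theta=\int|\mathcal P(x)|\,\nu(dx).$$
Here $|\mathcal P|$ is the Lebesgue measure of the projection on the first $m-1$ coordinates, and $|\mathcal P|=1$ if $m=1$. Informally, $\theta_j$ is the height of the $j$th peak. The peaks in $J$ can be placed in about $e^{H_J}$ distinguishable ways, which limits their total height to $H_J$.

**Theorem 3.2.** *One always has $\Theta=O(\Lambda\ell^{m-1})$. If*
$$\liminf_{n\to\infty}\frac{\Theta}{\Lambda\ell^{m-1}}>0,\tag{3.1}$$
*then the Gumbel law holds with*
$$a_n=mdL-2m\log(u/\kappa)+2\log\Theta.\tag{3.2}$$

Condition (3.1) follows from a margin condition on $\Delta(x)=\max_{j,k}|\lambda_j(x)-\lambda_k(x)|$.

**(C.5)** $V^m\{\Delta\le\delta\}=O(\delta^{m-1})$ as $\delta\to0$.

**Theorem 3.3.** *Under (C.5), condition (3.1) holds, and the centering (3.2) satisfies*
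$$a_n=mdL+(md-2m+1)\log L+2(m-1)\log\log L+O(1).$$

The classical centering for a weakly dependent smooth field in dimension $md$ with correlation length $\sqrt b$ is $mdL+(md-1)\log L+O(1)$. It exceeds $a_n$ by $2(m-1)(\log L-\log\log L)+O(1)$. Under (C.5) with $m\ge2$, a band for $r_b$ calibrated in the classical way therefore has limiting coverage one at every nominal level.

A *contrast* is a function $\sum_j\zeta_j\lambda_j$ with $\zeta\ne0$ and $\sum_j\zeta_j=0$.

**(C.6)** At each balanced point, each contrast has a nonzero gradient or a Hessian of rank at least $2d$.

**Proposition 3.4.**

1. *For Lebesgue-almost every polynomial $P$ of degree at most $m$, (C.6) holds when $f$ is replaced by the density proportional to $fe^P$.*
2. *If $d\ge m$, then (C.6) implies (C.5).*
3. *Let $d\ge2$ and let $m$ be arbitrary. If $\lambda_j(x)-\lambda_k(x)=\lambda(x_j)-\lambda(x_k)$ for a function $\lambda$ whose critical points are nondegenerate, then (C.5) holds.*

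The representation in part 3 holds if $\varphi$ is additive or if $Y$ is independent of $X$.

### 3.3. Statistics of order two

Let $m=2$ and $F=\lambda_1-\lambda_2$. Condition (C.6) says that the critical points of $F$ on $\{F=0\}$ are nondegenerate. Put $k_d=\mathbf 1\{d=1\}$ and
$$\gamma=\int_{\{F=0\}}\frac{\psi(x_1)\psi(x_2)}{|\nabla F|}\,d\mathrm{Area}\quad(d\ge2),\qquad 
\gamma=\sum\frac{2\psi(x_1)\psi(x_2)}{|\det\nabla^2F|^{1/2}}\quad(d=1),$$
where the sum is over the saddle points of $F$ on $\{F=0\}$.

**Theorem 3.5.** *Let $m=2$ and assume (C.6). Then $0<\gamma<\infty$, and the Gumbel law holds with*
$$a_n=2dL+(2d-3)\log(dL)+2(1+k_d)\log\big(\tfrac12\log L\big)+C_n$$
*for a bounded sequence $C_n$. If the derivative of $x_2\mapsto e_1(x_1,x_2)$ is injective at every point of $\mathbb S^2$, one may take*
$$C_n=2\log\big(4\sqrt\pi\,(2d-1)\kappa^2\gamma\big).\tag{3.3}$$

## 4. Applications

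### 4.1. Simultaneous confidence bands

For $m\geq2$ the centering depends on the model. A multiplier bootstrap, in the spirit of [7], supplies critical values. Let $\epsilon_i$ be independent standard normal variables, independent of the data. Let $\widehat c_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of
$$T_n^*=\sup_{x\in\mathbb S_n^m}\Big|\sum_i\epsilon_i\widehat h_i(x)\Big|\Big/\widehat s_n(x).$$

**Theorem 4.1.** *Under (C.1)–(C.4) alone, $\mathbb P(T_n\le\widehat c_{1-\alpha})\to1-\alpha$. If also $nb^{(d+4)/2}\log n\to0$, then $r_b$ may be replaced by $r$ in all our results. In particular,*
$$\mathbb P\big(|\widehat r_n(x)-r(x)|\le\widehat c_{1-\alpha}\,\widehat s_n(x)\text{ for all }x\in\mathbb S_n^m\big)\to1-\alpha .$$

For $d\le3$, this undersmoothing is compatible with $\mathbb S_n=\mathbb S$, whatever the order $m$.

### 4.2. Kendall rank correlation coefficient

Let $Y\in\mathbb R^2$ and $\varphi(y,y')=\operatorname{sgn}(y_1-y_1')\operatorname{sgn}(y_2-y_2')$. Then $r(x_1,x_2)$ measures concordance between responses at two covariate values. Its diagonal is the conditional Kendall's tau studied in [11].

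**Corollary 4.2.** *Suppose that each $p_s$ is a positive Lebesgue density and that the family $(p_s)$ has nonsingular Fisher information on $\mathbb S$. Then (C.3) is automatic, and under (C.6) Theorem 3.5 holds with the constant (3.3).*

## 5. Examples

Some condition such as (3.1) is needed, even in the simplest model. Let $\mathcal N_+$ and $\mathcal N_-$ be independent Poisson processes on $\mathbb R^2$ with intensity $2e^{-\theta}dw\,d\theta$. Put
$$\Xi_m=\max\Big\{\sum_j\theta_j-\frac12\sum_j\Big(w_j^2-\frac1m\sum_kw_k^2\Big)^2\Big\},$$
where the maximum is over sets of $m$ distinct points $(w_j,\theta_j)$, all from $\mathcal N_+$ or all from $\mathcal N_-$.

**Theorem 5.1.** *Let $X$ be uniform on $\mathbb S$ and independent of $Y$. If $d\ge2$ or $m\le2$, the Gumbel law holds with centering (3.2). If $d=1$ and $m\ge3$, then*
$$T_n^2-mL+\tfrac m2\log L+m\log(8\pi^2)\xrightarrow{\ \mathcal D\ }2\,\Xi_m .$$
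*In this case $\mathbb P(\Xi_m>t)\asymp t^{m-1}e^{-t}$ as $t\to\infty$, so the limit is not of Gumbel type.*

## 6. Concluding remarks

For $m\ge2$, the maximal deviation is governed by nearly balanced tuples and by the polytopes $\mathcal P(x)$. The boundary behavior of the Dirichlet kernel plays a useful role. The growth of $\psi$ near the faces produces a nondegenerate set of balanced tuples for every $\varphi$. This is why Theorem 3.3 needs only the upper bound (C.5).

For $m\ge3$ and $d<m$, we have checked (3.1) only in the setting of Proposition 3.4(3). We have not classified all limits that arise when (3.1) fails, and we do not treat asymmetric or unbounded $\varphi$. Convergence to the limit laws is likely to be slow, so Theorem 4.1 is the natural choice for computation.

## A. Appendix-1

Positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one. By (C.4), $L\asymp\log n$. By (C.1)–(C.3), the map $x\mapsto g_j(\cdot\,;x)$ is $C^\infty$ in the supremum norm, and $G_j,e_j$ are $C^\infty$ on $\mathbb S^m$. Since $\varphi$ is symmetric, permuting the components of $x$ permutes the $G_j$, $\beta_j$ and $H_J$ accordingly.

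### A.1. Kernel estimates and linearization

Let $\rho(s,s')=\langle K_s,K_{s'}\rangle/(\|K_s\|\|K_{s'}\|)$ in $L^2(\mathbb S)$. For $v\in\mathbb R^d$ and $v_0=-\sum_{i\ge1}v_i$, write $|v|_s^2=\sum_{i=0}^dv_i^2/s_i=v^\top I(s)v$. Then $\det I(s)=\psi(s)^2$. Call $s$ *central* if all its coordinates are at least $b^\eta$. By (C.4), central points satisfy $N(s)\ge cn^\eta$.

**Lemma A.1.** *Uniformly in $s,s'\in\mathbb S$:*

1. *$\sup K_s\asymp\|K_s\|^2\asymp n/N(s)$, and $\rho(s,s')\le e^{-c|s-s'|^2/b}$.*
2. *If $|\sqrt s-\sqrt{s'}|\le\varepsilon\sqrt b$ with $\varepsilon\le1$, then $\|K_s-K_{s'}\|\le C\varepsilon\|K_s\|$.*
3. *If $s$ is central, then $\|K_s\|^2=C_b'\psi(s)(1+O(n^{-c}))$ with $C_b'$ independent of $s$, and $\rho(s,s')=e^{-|s-s'|_s^2/(4b)}+O(n^{-c})$.*

*Proof.* Put $\alpha=s/b$ and $\alpha'=s'/b$. The Dirichlet integral and the duplication formula give
$$\|K_s\|^2=C_b\prod_{i=0}^d\frac{\Gamma(\alpha_i+\frac12)}{\Gamma(\alpha_i+1)},\qquad \rho(s,s')=\prod_{i=0}^d\frac{\Gamma(\alpha_i+\alpha_i'+1)}{\sqrt{\Gamma(2\alpha_i+1)\Gamma(2\alpha_i'+1)}},$$
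with $C_b\asymp b^{-d-1/2}$. Also $\sup K_s=K_s(s)$. The assertions on $\sup K_s$ and $\|K_s\|^2$ follow from Stirling's formula. By Taylor's theorem,
$$-\log\rho=\tfrac12\sum_i(\alpha_i-\alpha_i')^2(\log\Gamma)''(1+\vartheta_i),$$
with $\vartheta_i$ between $2\alpha_i$ and $2\alpha_i'$. Since $z^{-1}\le(\log\Gamma)''(z)\le z^{-1}+z^{-2}$, this gives part 1, and part 3 when $|s-s'|\le L\sqrt b$. Otherwise both $\rho$ and its approximation are at most $e^{-cL^2}$.

In part 2, $|\alpha_i-\alpha_i'|\le C\varepsilon(1+\alpha_i\wedge\alpha_i')^{1/2}$, so $\rho\ge1-C\varepsilon^2$. The logarithmic derivative of $\Gamma(z+\frac12)/\Gamma(z+1)$ is $O(1/(1+z))$, so $\|K_{s'}\|/\|K_s\|=1+O(\varepsilon)$. Part 2 follows. $\square$

Let $k_s=K_s/\mathbb EK_s(X)$ and $p_s^b=\int p_z\,k_s(z)f(z)\,dz$. Then $r_b(x)$ is the integral of $\varphi$ against $\prod_jp^b_{x_j}$. Define $g_j^b$ like $g_j$, using $p^b$ and $r_b$. The law with density $K_s$ has mean $s+O(b)$ and covariance $O(b)$. Hence, uniformly,
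$$\mathbb EK_s(X)=f(s)+O(b),\qquad r_b=r+O(b),\qquad g_j^b=g_j+O(b).\tag{A.1}$$
Put $N_x=\min_jN(x_j)$ and
$$h_{x,j}=k_{x_j}(X)g_j^b(Y;x),\quad h_x=\sum_jh_{x,j},\quad \bar h_x=\frac{h_x}{\|h_x\|_2},\quad Z_n(x)=\frac1{\sqrt n}\sum_i\bar h_x(X_i,Y_i).$$
The product $K_sK_{s'}$ is proportional to the kernel at $(s+s')/2$ with bandwidth $b/2$. Moreover, $\rho(s,s')|s-s'|=O(\sqrt b)$. Therefore, with $s=x_j$ and $s'=x_l'$,
$$\mathbb E\,h_{x,j}h_{x',l}=\frac{\|K_s\|\|K_{s'}\|}{\sqrt{f(s)f(s')}}\Big\{\rho(s,s')\langle G_j(x),G_l(x')\rangle+O(\sqrt b)\Big\}.\tag{A.2}$$
Symmetry gives $\|G_j(x)-G_l(x)\|\le C|x_j-x_l|$. For $x'=x$, the expression in braces is thus at least $-C\sqrt b$. With (C.3), this yields
$$\|h_x\|_2^2\asymp n/N_x,\qquad |\bar h_x|\le C\sqrt{n/N_x}.\tag{A.3}$$
By (A.1), (A.3) and Lemma A.1(2),
$$\|\bar h_x-\bar h_{x'}\|_2\le CL^{-2}\quad\text{if }\max_j|\sqrt{x_j}-\sqrt{x_j'}|\le L^{-2}\sqrt b.\tag{A.4}$$

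**Lemma A.2.** *Let $\delta_x=(\log n/N_x)^{1/2}$. W.h.p., uniformly in $x,x'\in\mathbb S_n^m$,*
$$\frac{\widehat r_n(x)-r_b(x)}{\widehat s_n(x)}=Z_n(x)+O(\delta_x\sqrt{\log n}),\qquad 
\frac{\sum_i\widehat h_i(x)\widehat h_i(x')}{\widehat s_n(x)\widehat s_n(x')}=\mathbb E\,\bar h_x\bar h_{x'}+O(\delta_x+\delta_{x'}).$$

*Proof.* Fix $x,x'$. Each estimate below fails with probability $O(n^{-A})$, where $A$ can be taken arbitrarily large by increasing the constants.

Consider a U-statistic whose kernel is bounded by $C\prod_jk_{x_j}(X_j)$. Its Hoeffding projection on a set of $k$ arguments is bounded by $C\prod(1+k_{x_j}(X_j))$, the product being over those arguments. For $2\le p\le N_x$, Bernstein's inequality gives
$$\Big\|\sum_i(1+k_{x_j}(X_i))^2\Big\|_p\le \frac{Cn}{N_x}\Big\|\sum_i(1+k_{x_j}(X_i))\Big\|_p\le \frac{Cn^2}{N_x}.$$
By Lemma B.1, the corresponding averaged term has $L^p$ norm at most $C(p/N_x)^{k/2}$. Markov's inequality with $p=A\log n$ shows that this term is $O(\delta_x^k)$.

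Apply this to the kernels $(\varphi-r_b(x))\prod_j k_{x_j}$ and $\prod_j k_{x_j}$. We obtain
$$\widehat r_n(x)-r_b(x)=\frac1n\sum_ih_x(X_i,Y_i)+O(\delta_x^2),\qquad Z_n(x)=O(\sqrt{\log n}).$$
Likewise $nW_i(x_j)=k_{x_j}(X_i)(1+O(\delta_x))$, so $W_i(x_j)\le C/N_x$.

In $\widehat g_j(Y_i;x)$, the terms with a repeated index or an index equal to $i$ have total weight $O(1/N_x)$. Apply the preceding bound to the other terms, conditionally on $Y_i$. This gives $\widehat g_j(Y_i;x)=g_j^b(Y_i;x)+O(\delta_x)$ for all $i$. Hence $(n\widehat h_i(x))_i$ is within $O(\delta_x\|h_x\|_2)$ of $(h_x(X_i,Y_i))_i$ in the empirical $L^2$ norm. By (A.3) and Bernstein's inequality, the empirical mean of $\bar h_x\bar h_{x'}$ is within $O(\delta_x+\delta_{x'})$ of its expectation. In particular, $\sqrt n\,\widehat s_n(x)=\|h_x\|_2(1+O(\delta_x))$. Both assertions follow at $x,x'$, and hence on any net of polynomial size.

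Finally, $|\nabla_sK_s(z)|\le n^C(1+\max_i|\log z_i|)$, and w.h.p. all coordinates of all $X_i$ exceed $n^{-2}$. All numerators and denominators above are then $n^C$-Lipschitz in $x$, and the denominators are at least $n^{-C}$ on the net. A sufficiently fine polynomial net therefore gives the uniform statements. $\square$

### A.2. Reduction to independent Gaussian blocks

Let $R=L^{2md+m+3}$. Take the cubes of a grid of side $b^{1/4}$ that consist of central points. In a cube with center $z$, use a lattice tiling by translates of $\sqrt b\,I(z)^{-1/2}[-L,R+L]^d$, and keep the tiles contained in the cube. The inner part of a tile,
$$B_i=z_i+\sqrt b\,I(z)^{-1/2}[0,R]^d,$$
is called a *block*. Within a cube, $|\cdot|_s=(1+O(n^{-c}))|\cdot|_z$, and the Hellinger distance is $(\frac12+o(1))|\cdot|_z$. Consequently:

- $V(B_i)=(1+o(1))\omega$, where $\omega=(R\sqrt b)^d$;
- points $s,s'$ in different blocks satisfy $|s-s'|_s\ge cL\sqrt b$;
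- the Hellinger $\sqrt b$-neighborhood of $\mathbb S\setminus\bigcup_i B_i$ has $V$-measure $O(L/R)$.

Let $\mathbb W_i$ be independent isonormal Gaussian processes on $L^2(\mathbb R^d)\otimes\mathcal H$. Let $\chi_w(v)=\pi^{-d/4}e^{-|v-w|^2/2}$, so that $\langle\chi_w,\chi_{w'}\rangle=e^{-|w-w'|^2/4}$. For a unit vector $e\in\mathcal H$, define
$$\xi_i(e)=\max_{w\in[0,R]^d}\mathbb W_i(\chi_w\otimes e),\qquad E_i(e)=u(\xi_i(e)-u)+\log(u/\kappa).$$
We call $E_i(e)$ the *height* of block $i$ in direction $e$. Put $q=\omega u^d$, $\delta_n=\ell^{2/3}/u$, and $\mathcal E=\{\pm e_j(x):x\in\mathbb S^m,\ j\le m\}$.

**Lemma A.3.** *Fix $K>0$.*

1. *$\mathbb P(E_i(e)>\theta)=(1+o(1))qe^{-\theta}$ uniformly for $|\theta|\le K\ell$, and this probability is at most $Cqe^{-\theta}$ for all $\theta$.*
2. *For $e^\circ\in\mathcal E$ and all $\theta$,*
$$\mathbb P\big(\sup\{E_i(e):e\in\mathcal E,\ \|e-e^\circ\|\le1/u\}>\theta\big)\le u^{o(1)}qe^{-\theta}.$$
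3. *If $\|e-e'\|\ge\delta_n$, then $\mathbb P(E_i(e)\wedge E_i(e')\ge-K\ell)\le qe^{-c\ell^{4/3}}$ for large $n$.*

*Proof.* (1) Cover $[0,R]^d$ by unit cubes and use Lemma B.3. For a lower bound, shrink these cubes by a fixed factor close to one and use Bonferroni's inequality. By Gaussian concentration, two separated cubes both contain a value above $v$ with probability $O(e^{-(1+c)v^2/2})$. Thus
$$\mathbb P(\xi_i(e)>v)\sim\kappa R^dv^{d-1}e^{-v^2/2}\qquad\text{for }v\sim u.$$
For all $v\ge0$, the probability is at most $CR^d(1+v)^{d-1}e^{-v^2/2}$. At the level $v$ corresponding to $\theta$, we have $qe^{-\theta}=\kappa R^du^{d-1}e^{-v^2/2+(v-u)^2/2}$, which exceeds one if $v<0$. Both claims follow.

(2) Write $e=\langle e,e^\circ\rangle e^\circ+e^\perp$. Then $\xi_i(e)\le\xi_i(e^\circ)^++S$, where $S=\sup_{w,e}|\mathbb W_i(\chi_w\otimes e^\perp)|$ is independent of $\xi_i(e^\circ)$. The index set of $S$ has radius at most $1/u$ and $\varepsilon$-covering number at most $(CR/\varepsilon)^C$. Dudley's bound and Gaussian concentration give $\mathbb Ee^{uS}\le e^{C\sqrt\ell}=u^{o(1)}$. Condition on $S$ and use the upper bound of part 1, whose proof also applies to $\xi_i^+$.

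(3) On this event both maxima exceed $u-C\ell/u$. Outside an event of probability $CR^de^{-cu^4}$, both fields have gradient at most $u^2$. Then some points $w,w'$ of a grid of mesh $u^{-3}$ satisfy
$$\mathbb W_i(\chi_w\otimes e)+\mathbb W_i(\chi_{w'}\otimes e')\ge2u-C\ell/u .$$
This sum has variance at most $4-\delta_n^2$. A union bound gives $u^C\exp(-u^2/2-cu^2\delta_n^2)$, as required. $\square$

A *configuration* $\alpha=(i_1,\dots,i_m;\iota)$ consists of distinct blocks and a sign $\iota$. Put $z_\alpha=(z_{i_1},\dots,z_{i_m})$ and
$$M=\max_\alpha\sum_j\beta_j(z_\alpha)\,\xi_{i_j}(\iota e_j(z_\alpha)).$$

**Proposition A.4.** *The Kolmogorov distance between the laws of $T_n$ and $M$ tends to zero. The same holds in probability for the conditional law of $T_n^*$. Also, intervals of length $o(L^{-1/2})$ contain $M$ with uniformly vanishing probability.*

*Proof.* The *core* is the union of the products of $m$ distinct blocks. Put $v_0^2=mdL-(m+1)\log L$.

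*The core.* If $x_j\in B_{i_j}$ has block coordinate $w_j\in[0,R]^d$, set
$$Z^\circ(x)=\sum_j\beta_j(z_\alpha)\mathbb W_{i_j}(\chi_{w_j}\otimes e_j(z_\alpha)).$$
Then $\sup|Z^\circ|=M$. The functions $\beta_j$ and $e_j$ vary by $O(Rb^{1/2-\eta})$ on a product of blocks. By (A.2) and Lemma A.1(3), the covariances of $Z_n$ and $Z^\circ$ differ by $O(n^{-c})$ on the core. The errors in Lemma A.2 are also $O(n^{-c})$ there, and $|\bar h_x|^2\le Cn^{1-\eta}$. Passing to a polynomial net changes all suprema by $O(n^{-c})$ w.h.p. Lemma B.2 now proves the three assertions for the suprema over the core.

*The complement.* Let $\mathcal T_1$ consist of the tuples in $\mathbb S_n^m$ with a component outside the cubes or with two components in one block. Let $\mathcal T_2$ be the rest of the complement of the core. In each set choose a maximal $L^{-2}\sqrt b$-separated subset for the distance in (A.4). A volume comparison bounds their sizes by
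$$CL^{2md}b^{-md/2}b^{\eta/2}\qquad\text{and}\qquad CL^{2md}b^{-md/2}L/R .$$
By (A.3), $\mathbb P(|Z_n(x)|>v)\le2\exp\{-v^2/(2+Cv/\sqrt{N_x})\}$. So w.h.p. $|Z_n|^2\le(md-\eta/2)L$ on the first subset, and $|Z_n|\le v_0-L^{-1/2}$ on the second.

By (A.4) and Bernstein's inequality on a polynomial net, passing from the subsets to $\mathcal T_1$ and $\mathcal T_2$ costs $O(1)$ and $O(L^{-3/2})$, respectively. With Lemma A.2, the studentized error is w.h.p. at most $v_0$ off the core.

The bootstrap field is conditionally Gaussian with unit variances. By Lemma A.2, its increments over the pairs in (A.4) have variance $O(L^{-4}+\delta_x+\delta_{x'})$. The two costs become $o(\sqrt L)$ and $O(L^{-3/2})$, and the same conclusion holds.

*A lower bound for $M$.* It remains to show that $M>v_0$ w.h.p. Fix an interior point $s$ and let $e^\circ=e_1(s,\dots,s)$. At least $c/q$ blocks lie within $1/u$ of $s$. By Lemma A.3(1), the $m$ highest of them in direction $e^\circ$ have heights $O_{\mathbb P}(1)$. For this configuration, $\|e_j-e^\circ\|\le C/u$ and $\sum_j\beta_j\ge\sqrt m-C/u^2$. Evaluate $Z^\circ$ at the maximizers for direction $e^\circ$. The components orthogonal to $e^\circ$ are independent of these choices and contribute $O_{\mathbb P}(1/u)$. Thus $M\ge\sqrt m(u-\ell/u)-O_{\mathbb P}(1/u)$, which exceeds $v_0$ w.h.p. $\square$

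### A.3. The measure $\nu$

The definition of $Q$ gives $Q\asymp u^2\min(1,\Delta^2)$.

**Lemma A.5.** *There is $\varepsilon_0>0$ with the following properties.*

1. *Fix $(x_j)_{j\in J}$, one of which has a coordinate at most $\varepsilon_0$. Integrating over the other components, for $\delta\le1$,*
$$V^{m-|J|}\{\Delta\le\delta\}\le C\delta^{m-|J|},\qquad \int e^{-Q}dV^{m-|J|}\le Cu^{-(m-|J|)}.$$
2. *Let $\mathcal B$ be the set where $Q\le C$ and every $x_j$ has a coordinate at most $\varepsilon_0/4$. For a suitable $C$, $\nu(\mathcal B)\ge cu^{m(d-1)+1}$.*

*Proof.* The functions $\lambda_j-\log\psi(x_j)$ are bounded and Lipschitz on $\mathbb S^m$. Suppose that $x_k$, $k\in J$, has a coordinate at most $\varepsilon_0$ and that $\Delta\le1$. Then every $x_j$ has a coordinate at most $\varepsilon_1=(C\varepsilon_0)^{1/(d+1)}$.

For each $j\notin J$, split according to which coordinates of $x_j$ are smallest and largest. Write the smallest as $e^{-2t_j}$, eliminate the largest, and freeze the other $d-1$. On the convex set $\{t_j\ge-\frac12\log\varepsilon_1,\ j\notin J\}$,
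$$(\lambda_j-\lambda_k)_{j\notin J}=t-\Psi(t),\qquad \operatorname{Lip}(\Psi)\le C\varepsilon_1\le\tfrac12,\tag{A.5}$$
provided $\varepsilon_0$ is small. Hence the set of $t$ with $\Delta\le\delta$ has diameter $O(\delta)$. The density of $V$ in these variables is bounded by an integrable function of the frozen coordinates. This proves the first bound in part 1, and the second follows by integration.

For part 2, take $J=\{m\}$; the case $m=1$ is trivial. Keep the frozen coordinates in a small fixed box around $1/(d+1)$. Keep $x_m$ in a fixed closed interior ball on which $\psi$ is large. Each coordinate of $\Psi$ equals $\log\psi(x_m)+O(1)$. So $\Psi$ maps its domain into itself and has a fixed point $t^*$, which is large and bounded. The cube $t^*+[0,1/u]^{m-1}$ corresponds to points of $\mathcal B$. Thus $V^m(\mathcal B)\ge cu^{-(m-1)}$. $\square$

In particular, $cu^{m(d-1)+1}\le\Lambda\le Cu^{md}$. Also, $H_J\ge0$ and $H_J$ is $u$-Lipschitz for $D_J$. The next proof uses local polynomial approximation, as in Yomdin [25].

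**Lemma A.6.** *A maximal $1/u$-separated set $\mathcal X_J$ for $D_J$ satisfies $|\mathcal X_J|\le Cu^{md}$ and $\sum_{x\in\mathcal X_J}e^{-H_J(x)}\le u^{o(1)}$.*

*Proof.* The first bound holds because $D_J$ is dominated by a multiple of the Hellinger distance on $\mathbb S^m$.

Fix $k$ and cut $\mathbb S^m$ into $O(u^{md/k})$ convex pieces. Choose them so that on each piece every $e_j$ is within $1/(10mu)$ of a Taylor polynomial of degree $k-1$. On one piece, map $x$ to the list of the $\sqrt{x_j}$ and the values of these polynomials, $j\in J$. The range lies in a normed space of dimension at most $C_k$. The images of the points of $\mathcal X_J$ are $1/(2u)$-separated. Those within $D_J$-distance $\ell^2/u$ of a given $x'$ lie in $2^m$ balls of radius $2\ell^2/u$. There are thus at most $(C\ell^2)^{C_k}$ such points per piece.

Since $k$ is arbitrary, $\sum_{x\in\mathcal X_J}e^{-uD_J(x,x')}\le u^{o(1)}+Cu^{md}e^{-\ell^2}$ uniformly in $x'$. Integrate against $\nu/\Lambda$. $\square$

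Let $\mathcal G$ be the set where all coordinates of all $x_j$ are at least $1/\ell$, and where $Q$ and all $H_J$ are at most $(md+1)\ell$. Then
$$\int_{\mathcal G^c}\big(\ell^{m-1}+|\mathcal P|\big)\,d\nu=o(\Lambda\ell^{m-1}).\tag{A.6}$$
Indeed, by Lemma A.5(1), the first requirement fails on a set of mass $O(u^{m(d-1)+1}\ell^{-1/2})=o(\Lambda)$. The requirement on $Q$ fails on a set of mass $O(1/u)$. A $D_J$-ball of radius $1/u$ containing a point with $H_J>h$ has mass at most $e^2\Lambda e^{-h}$. Hence $\nu\{H_J>md\ell+h\}\le C\Lambda e^{-h}$. Since $|\mathcal P|\le(\sum_jH_{\{j\}})^{m-1}$, we obtain (A.6) and also $\Theta=O(\Lambda\ell^{m-1})$. These bounds persist if the thresholds defining $\mathcal G$ are multiplied by $1+o(1)$.

Near $\mathcal G$, the function $\sqrt Q$ is $Cu\ell$-Lipschitz. Therefore
$$Q(x')=Q(x)+o(1)\quad\text{if }x\in\mathcal G\text{ and }|x-x'|\le C/(u\ell^2).\tag{A.7}$$

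### A.4. Proofs of Theorems 3.1 and 3.2

Write $E_j^\alpha=E_{i_j}(\iota e_j(z_\alpha))$, $Q^\alpha=Q(z_\alpha)$ and $H_J^\alpha=H_J(z_\alpha)$. We identify configurations that differ only in the order of their blocks.

On a product of blocks, $Q$ and $H_J$ vary by $o(1)$. The complement of the core has $\nu$-mass $O(u^{md}L/R)=o(1)$. Hence sums over configurations with weights $q^me^{-Q^\alpha}$ are Riemann sums for $\nu$. The factor $2/m!$ in $\nu$ accounts for the sign and the identification.

We use the following bound repeatedly. If $\Upsilon_1,\dots,\Upsilon_k$ are independent with $\mathbb P(\Upsilon_j>\theta)\le q'e^{-\theta}$, summation over unit boxes gives
$$\mathbb P\Big(\sum_j\Upsilon_j>h,\ \max_j\Upsilon_j\le B\Big)\le C(q')^k\big(1+(kB-h)_+\big)^{k-1}e^{-h}.\tag{A.8}$$

**Step 1: An additive form.** The set $\mathcal E$ is covered by $Cu^{md}$ balls of radius $1/u$. By Lemma A.3(2), w.h.p.
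$$E_i(e)\le(md+d+1)\ell\quad\text{for all blocks }i\text{ and all }e\in\mathcal E.\tag{A.9}$$
Let $0\le\tau\le C\ell$ and $v=\sqrt m\,u+(\tau-m\log(u/\kappa))/(\sqrt m\,u)$. Then
$$v^2=mdL-2m\log(u/\kappa)+2\tau+o(1).\tag{A.10}$$
Since $Q=u^2(m-\sqrt m\sum_j\beta_j)$, the term of $M$ indexed by $\alpha$ exceeds $v$ exactly when
$$\sum_j\sqrt m\,\beta_j(z_\alpha)E_j^\alpha-\big(1-u^{-2}\log(u/\kappa)\big)Q^\alpha>\tau .$$
Assume (A.9), and suppose that either this inequality or $\sum_jE_j^\alpha-Q^\alpha>\tau$ holds. Then $Q^\alpha=O(\ell)$, so $\sqrt m\,\beta_j=1+O(\sqrt\ell/u)$ and all $|E_j^\alpha|=O(\ell)$. The two left-hand sides thus differ by $o(1)$. By Proposition A.4 and (A.10), it suffices to study
$$M^\circ=\max_\alpha\Big(\sum_jE_j^\alpha-Q^\alpha\Big).$$
This step does not use (3.1).

From now on assume (3.1) and put $\tau=\log\Theta+t$. Then
$$\tau=\log\Lambda+O(\log\ell),\qquad \Lambda\ell^{m-1}e^{-\tau}=O(1).\tag{A.11}$$
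We must show that $\mathbb P(M^\circ\le\tau)\to\exp(-e^{-t})$.

**Step 2: The entropy constraints.** Fix $\varepsilon\in(0,1)$. We claim that w.h.p.
$$E^\alpha(J)\le H_J^\alpha+\varepsilon\ell\quad\text{for all }\alpha\text{ and }J.\tag{A.12}$$
Fix $x\in\mathcal X_J$ and consider the $\alpha$ with $D_J(z_\alpha,x)\le1/u$. They satisfy $H_J^\alpha\ge H_J(x)-1$. For each $j\in J$, the block $i_j$ has at most $C/q$ possible values, and its direction is within $1/u$ of $e_j(x)$ or $-e_j(x)$.

For fixed distinct blocks, the suprema of the heights over these directions are independent. By Lemma A.3(2) and (A.8), the probability that (A.9) holds and some such $\alpha$ violates the constraint for $J$ is at most $u^{o(1)}e^{-H_J(x)-\varepsilon\ell}$. By Lemma A.6, the sum over $x$ is at most $u^{-\varepsilon+o(1)}$. This proves (A.12).

**Step 3: First moments.** By (A.6), (A.8) and (A.11), w.h.p. no configuration with $z_\alpha\notin\mathcal G$ has $\sum_jE_j^\alpha-Q^\alpha>\tau$. We discard these configurations. For the others define
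$$A_\alpha^\pm=\Big\{\sum_jE_j^\alpha>\tau+Q^\alpha,\quad E^\alpha(J)\le H_J^\alpha\pm\varepsilon\ell\ \text{ for all }J\Big\}.$$
We claim that, uniformly in $\alpha$,
$$\mathbb P(A_\alpha^\pm)=q^me^{-\tau-Q^\alpha}\Big\{|\mathcal P(z_\alpha)|+\big(O(\varepsilon)+o(1)\big)\ell^{m-1}\Big\}.\tag{A.13}$$
For $m=1$ this is Lemma A.3(1). For $m\ge2$, the region defining $A_\alpha^\pm$ lies in $[-C\ell,C\ell]^m$. There, a box of any fixed side has probability $(1+o(1))q^m\int e^{-\sum\theta_j}d\theta$, by independence and Lemma A.3(1). Approximate the region from inside and outside by unions of boxes of side $\varepsilon$. This moves its facets by $O(\varepsilon)$.

Now integrate over the slices $\sum_j\theta_j=\tau+Q^\alpha+h$. By (A.11), the projected slice is obtained from the projection of $\mathcal P(z_\alpha)$ by moving each defining inequality by $O(\varepsilon\ell+|h|+\log\ell)$. Its volume changes by at most this amount times $C\ell^{m-2}$. Integration against $e^{-h}dh$ proves (A.13).

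Summing (A.13) and using (A.6) and (A.11), we get
$$\sum_\alpha\mathbb P(A_\alpha^\pm)=e^{-t}+O(\varepsilon)+o(1).\tag{A.14}$$
Since $A_\alpha^-\subset A_\alpha^+$, (A.12) and (A.14) give
$$\mathbb P(M^\circ>\tau)=\mathbb P\Big(\bigcup_\alpha A_\alpha^-\Big)+O(\varepsilon)+o(1).\tag{A.15}$$

**Step 4: Poisson approximation.** Call two configurations neighbors if they share a block. The event $A_\alpha^-$ is independent of the family of events indexed by its non-neighbors. Each $\alpha$ has at most $C\omega^{-(m-1)}$ neighbors, and each event has probability at most $\omega^mu^C$. The first sum in Lemma B.4 is therefore $O(\omega u^C)=o(1)$.

For the second sum, take distinct neighbors $\alpha,\alpha'$. Order their blocks so that the common blocks occupy the same set $J$ of positions; here $J=\{1,\dots,m\}$ is allowed. Call the pair *matched* if
$$\|\iota e_j(z_\alpha)-\iota'e_j(z_{\alpha'})\|\le\delta_n\quad\text{for all }j\in J.$$

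Consider unmatched pairs with $k=2m-|J|$ blocks in total. There are $O(\omega^{-k})$ of them. On $A_\alpha^-\cap A_{\alpha'}^-$ all heights are at least $-C\ell$. Use Lemma A.3(3) for one unmatched common block and Lemma A.3(1) for each other block. The probability is at most $\omega^ku^Ce^{-c\ell^{4/3}}$, so these pairs contribute $o(1)$.

For a matched pair, $J$ is proper, since otherwise the signs are opposite and the directions are at distance 2. Also $H_J^{\alpha'}\le H_J^\alpha+mu\delta_n=H_J^\alpha+o(\ell)$. The event $A_{\alpha'}^-$ implies
$$E^{\alpha'}(J^c)>\tau+Q^{\alpha'}-H_J^{\alpha'}+\varepsilon\ell,\qquad \max_{j\notin J}E_j^{\alpha'}\le C\ell .$$
This last event is independent of $A_\alpha^-$. By (A.8),
$$\mathbb P(A_\alpha^-\cap A_{\alpha'}^-)\le\mathbb P(A_\alpha^-)\,u^{-\varepsilon+o(1)}e^{H_J^\alpha-\tau}\,q^{m-|J|}e^{-Q^{\alpha'}}.\tag{A.16}$$
To sum over $\alpha'$, consider the sets
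$$U_{\alpha'}=\big\{x:\ x_j\in B_{i_j'}\text{ for }j\notin J,\quad |x_j-z_{i_j}|\le1/(u\ell^2)\text{ for }j\in J\big\}.$$
For fixed $\alpha$, $J$ and $\iota'$, they are disjoint and lie in $\{D_J(\cdot,z_\alpha)\le C\delta_n\}$. By (A.7), $\nu(U_{\alpha'})\ge c\ell^{-2md}q^{m-|J|}e^{-Q^{\alpha'}}$. The definition of $H_J$ now gives
$$\sum_{\alpha'\text{ matched}}q^{m-|J|}e^{-Q^{\alpha'}}\le C\ell^{2md}e^{Cu\delta_n}\Lambda e^{-H_J^\alpha}=u^{o(1)}\Lambda e^{-H_J^\alpha}.$$
With (A.11), (A.14) and (A.16), the matched pairs contribute at most $u^{-\varepsilon+o(1)}$.

Lemma B.4, (A.14) and (A.15) yield $\mathbb P(M^\circ\le\tau)=\exp(-e^{-t})+O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ proves Theorem 3.2.

For $m=1$, we have $Q=0$ and $\Theta=\Lambda=2u^dV(\mathbb S)$, where $V(\mathbb S)=\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$. Substitution in (3.2) proves Theorem 3.1. $\square$

### A.5. Remaining proofs of Section 3

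*Proof of Theorem 3.3.* By (C.5) and Lemma A.5(2), $\Lambda\asymp\nu(\mathcal B)\asymp u^{m(d-1)+1}$. Let $x\in\mathcal B$. In the definition of $H_J(x)$, keep only the Hellinger terms of $D_J$, and integrate first over the components outside $J$. Lemma A.5(1) gives
$$\Lambda e^{-H_J(x)}\le Cu^{md}\big(u^{-d|J|}u^{-(m-|J|)}+e^{-cu}\big)\le Cu^{(d-1)(m-|J|)}.$$
So, for a large constant $C'$, the polytope $\mathcal P(x)$ contains every $\theta$ with $\sum_j\theta_j=\log\Lambda+Q(x)$ and $\min_j\theta_j\ge(d-1)\ell+C'$. This is a simplex of side $\ell+O(1)$. Hence $\Theta\asymp\Lambda\ell^{m-1}\asymp u^{m(d-1)+1}\ell^{m-1}$, and (3.2) gives the expansion. $\square$

*Proof of Proposition 3.4.* (1) The tilt subtracts $P(x_j)$ from $\lambda_j$, up to a common constant. Fix a partition of $\{1,\dots,m\}$. Let $\mathcal Z$ be the manifold of interior tuples for which $x_j=x_k$ exactly when $j,k$ are in the same class. On $\mathcal Z$, the $\lambda_j$ agree within each class. For a class $A$ containing $j\ne k$, the vector $v_A=\nabla_{x_j}(\lambda_j-\lambda_k)$ on $\mathcal Z$ does not depend on the choice of $j,k$.

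Polynomials of degree at most $m$ can take arbitrary values at $m$ distinct points, and can have an arbitrary gradient at one point. The parametric form of Sard's theorem therefore applies. For almost every $P$, zero is a regular value on $\mathcal Z$ of the vector of differences of the $\lambda_j$ between classes, and of each $v_A$.

Let $x\in\mathcal Z$ be a balanced critical point of $F_\zeta=\sum_j\zeta_j\lambda_j$. The first regularity property forces $\zeta$ to sum to zero on each class. Thus, on $\mathcal Z$, we have $F_\zeta=0$ and $\nabla_{x_j}F_\zeta=\zeta_jv_A$ for $j\in A$. Choose $j$ with $\zeta_j\ne0$. Then $v_A(x)=0$, and the derivative of $v_A$ along $\mathcal Z$ has rank $d$. So the Hessian of $F_\zeta$ vanishes as a form on $T_x\mathcal Z$, while its restriction to $T_x\mathcal Z$ as a linear map has rank at least $d$. Its rank is therefore at least $2d$.

(2) By Lemma A.5(1), it suffices to prove (C.5) on a compact interior set. Choose a smooth cutoff equal to one near the balanced points of this set. Take its support small enough that the alternative in (C.6) holds on it for all contrasts. Multiply $V^m$ by the cutoff and take the image under $(\lambda_j-\lambda_m)_{j<m}$. By Lemma B.5, the Fourier transform of the image is $O(|\zeta|^{-d})$. It is integrable on $\mathbb R^{m-1}$ when $d\ge m$, so the image has a bounded density.

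(3) Again restrict to a compact interior set. By the Morse lemma and $d\ge2$, the image of $V$ under $\lambda$ has a density $\phi$ with at worst finitely many logarithmic singularities. Hölder's and Young's inequalities give $V^m\{\Delta\le\delta\}\le(2\delta)^{m-1}\|\phi\|_m^m$ on this set. $\square$

*Proof of Theorem 3.5.* By (A.5), $F$ has no critical zero near the boundary, so it has finitely many critical zeros. By Lemma A.5(1), tuples with a coordinate below $\varepsilon$ contribute $O(\sqrt\varepsilon\,\delta)$ to $V^2\{|F|\le\delta\}$. The coarea formula and the Morse lemma then give
$$V^2\{|F|\le\delta\}\sim2\gamma\,\delta\,\log^{k_d}(1/\delta).\tag{A.17}$$
For $d\ge2$, an $\varepsilon$-ball around a critical point contributes $O(\varepsilon^{2d-2}\delta)$, and $\gamma>0$ by Lemma A.5(2). For $d=1$, the saddles dominate, because $\{|aww'|\le\delta\}\cap[-1,1]^2$ has area asymptotic to $4\delta\log(1/\delta)/|a|$.

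A saddle exists when $d=1$. Indeed, $F$ vanishes on the diagonal, and $\partial_1F(s,s)$ runs from $-\infty$ to $+\infty$. A zero $s^*$ of this derivative gives a saddle $(s^*,s^*)$.

Since $Q=u^2F^2(1+O(F^2))/16$ for small $F$, (A.17) yields
$$\Lambda\sim4\sqrt\pi\,\gamma\,u^{2d-1}\ell^{k_d},\qquad \int Q\,d\nu=O(\Lambda).\tag{A.18}$$
For $d\ge2$, (3.1) follows from (A.17) and Theorem 3.3. For $d=1$, consider
$$\mathcal U=\big\{u^{-1/4}\le|x_1-s^*|\le c,\quad |x_2-x_1|\le1/(u|x_1-s^*|)\big\}.$$
On $\mathcal U$ we have $Q\le C$, and $\nu(\mathcal U)\asymp u\ell\asymp\Lambda$. Put $\phi(s)=\int e^{-u|\sqrt s-\sqrt{x_1'}|}\nu(dx')$. Then $\Lambda e^{-H_{\{j\}}(x)}\le\phi(x_j)$ and $\int\phi(s)\,ds\le C\Lambda/u\le C\ell$. So $\{\phi>u^{1/3}\}$ has length $O(\ell u^{-1/3})$.

The sections of $\mathcal U$ in either variable have length at most $2u^{-3/4}$. Removing the points with $\max_j\phi(x_j)>u^{1/3}$ therefore removes $\nu$-mass $O(\ell u^{11/12})=o(\Lambda)$. On the remainder,
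$$|\mathcal P|=\big(H_{\{1\}}+H_{\{2\}}-\log\Lambda-Q\big)_+\ge\ell/3-C.$$
This proves (3.1). In all dimensions $\Theta\asymp\Lambda\ell$, and (A.18) gives the first assertion.

Under the additional hypothesis, $x\mapsto(x_1,e_1(x))$ is an immersion of the compact set $\mathbb S^2$. It is bi-Lipschitz on each set of a finite cover. Hence $\{D_{\{1\}}(x,\cdot)\le\ell^2/u\}$ has Lebesgue measure $O((\ell^2/u)^{2d})$. Let $x\in\mathcal G$ and let $x'$ lie in this set. Either $Q(x')\ge cu^2$, or $\psi(x_2')\le C\psi(x_1')\le\ell^C$. It follows that $\Lambda e^{-H_{\{1\}}(x)}\le\ell^C$.

Conversely, (A.7) gives $\Lambda e^{-H_{\{1\}}(x)}\ge\ell^{-C}e^{-Q(x)}$. The same bounds hold for $H_{\{2\}}$. Thus $|\mathcal P|=\log\Lambda+O(Q+\log\ell)$ on $\mathcal G$. By (A.6) and (A.18), $\Theta\sim(2d-1)\Lambda\ell$, which gives (3.3). $\square$

### A.6. Proofs of Sections 4 and 5

*Proof of Theorem 4.1.* By Proposition A.4, the law of $T_n$ and the conditional law of $T_n^*$ are uniformly close to that of $M$, whose atoms vanish in the limit. This gives the first assertion. By (A.1), (A.3) and the proof of Lemma A.2, w.h.p.
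$$\sup_{\mathbb S_n^m}|r_b-r|/\widehat s_n\le Cb\sqrt{nb^{d/2}}=o(L^{-1/2}).$$
The last assertion of Proposition A.4 shows that this shift is negligible. $\square$

*Proof of Corollary 4.2.* In the sense of distributions, $\partial_{y_1}\partial_{y_2}g_1(y;x)=4p_{x_2}(y)$. This gives (C.3). Suppose that the derivative of $e_1$ with respect to $x_2$ vanishes in a direction $w$. Since $p_{x_1}>0$, we get $\partial_wg_1=ag_1$ almost everywhere for some constant $a$. Hence $\partial_wp_{x_2}=ap_{x_2}$, and integration gives $a=0$. The Fisher information is nonsingular, so $w=0$. $\square$

*Proof of Theorem 5.1.* Here all $e_j$ equal one vector $e$, and $\lambda_j=\log\psi(x_j)$ up to a constant. The Hessian of $\log\psi$ is positive definite. The first assertion follows from Theorems 3.1, 3.3 and 3.5 and Proposition 3.4(3).

Let $d=1$ and $m\ge3$. By Step 1 of Section A.4 and $\kappa^2=1/(8\pi^2)$, we must show that $M^\circ-m\ell/2$ converges in law to $\Xi_m$. Put $w_i=\sqrt u(z_i-\frac12)$ and $\theta_i^\pm=E_i(\pm e)-\ell/2$. By Lemma A.3(1), Lemma A.3(3) and $\psi(\frac12)=2$, the processes $\{(w_i,\theta_i^\pm)\}$ converge jointly to $\mathcal N_\pm$ on each set $[-K,K]\times[-K,\infty]$. For bounded $w$, we have $\log\psi(\frac12+w/\sqrt u)=\log2+2w^2/u+O(u^{-2})$. Hence $Q$ converges to the penalty in the definition of $\Xi_m$. This proves convergence of the maxima restricted to $\max_j|w_j|\le2^{k_0}$, for each $k_0$.

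With probability at least $1-Ce^{-K}$, all blocks satisfy $\theta_i^\pm\le K+2\log(1+|w_i|)$. The image of $V$ under $\log(\psi/2)$ has density at most $Ch^{-1/2}$ at $h>0$. So, if $|w_1|\asymp2^k$, integration of $e^{-Q}$ over the other components gives $O((u^{-1/2}2^{-k})^{m-1})$. The shell $\{2^k<\max_j|w_j|\le2^{k+1}\}$ therefore has $\nu$-mass $O(u^{m/2}2^{-k(m-2)})$.

By (A.8), the probability that a configuration in a shell $k\ge k_0$ exceeds $m\ell/2+t$ is at most
$$Ce^{-K}+Ce^{-t}\sum_{k\ge k_0}(1+K+k+|t|)^{m-1}2^{-k(m-2)}.$$
The same bound holds for the limiting processes. Letting $k_0\to\infty$ and then $K\to\infty$ proves the convergence and the finiteness of $\Xi_m$.

Taking $K=t$ and including the region $\max_j|w_j|\le1$ gives $\mathbb P(\Xi_m>t)\le Ct^{m-1}e^{-t}$ for $t\ge1$. For the lower bound, take the highest point of $\mathcal N_+$ over each of $m$ disjoint unit intervals. Their heights are independent Gumbel variables and the penalty is bounded. The tail of their sum is at least $ct^{m-1}e^{-t}$. $\square$

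## B. Appendix-2

**Lemma B.1** ([10, Chapter 3]; decoupling, symmetrization and Khintchine's inequality). *Let $\Phi$ be a canonical kernel of $k$ variables, let $(Z_i)$ be i.i.d., and let $(Z_i^1),\dots,(Z_i^k)$ be independent copies of this sequence. For $p\ge2$, with sums over distinct indices,*
$$\Big\|\sum\Phi(Z_{i_1},\dots,Z_{i_k})\Big\|_p\le C_k\,p^{k/2}\Big\|\Big(\sum\Phi^2(Z^1_{i_1},\dots,Z^k_{i_k})\Big)^{1/2}\Big\|_p .$$

**Lemma B.2** ([9, Proposition 2.1 and Lemma A.1], [8, Theorem 2]). *Let $G$ be a centered Gaussian vector in $\mathbb R^p$, $p\ge3$, with unit variances.*

1. *Let $S$ be the normalized sum of $n$ i.i.d. centered vectors with the covariance of $G$ and coordinates bounded by $B$. The Kolmogorov distance between $|S|_\infty$ and $|G|_\infty$ is at most $C(B^2\log^7(pn)/n)^{1/6}$.*
2. *Let $G'$ be another centered Gaussian vector with unit variances, whose covariances are within $\delta<1$ of those of $G$. The Kolmogorov distance between $|G'|_\infty$ and $|G|_\infty$ is at most $C\delta^{1/3}\log^{2/3}(p/\delta)$.*
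3. *An interval of length $\delta$ contains $|G|_\infty$ with probability at most $C\delta\sqrt{\log p}$.*

**Lemma B.3** ([21, Theorem 7.1]). *For a centered Gaussian field $Z$ on $\mathbb R^d$ with covariance $e^{-|w-w'|^2/4}$ and a fixed cube $\mathcal C$,*
$$\mathbb P\big(\max_{\mathcal C}Z>v\big)\sim\kappa\operatorname{vol}(\mathcal C)\,v^{d-1}e^{-v^2/2}\qquad(v\to\infty).$$

**Lemma B.4** ([2, Theorem 1]). *Let $(A_\alpha)$ be finitely many events. Suppose that each $A_\alpha$ is independent of the family of events outside a neighborhood $\mathcal V_\alpha\ni\alpha$. Then*
$$\Big|\mathbb P\Big(\bigcap_\alpha A_\alpha^c\Big)-e^{-\sum_\alpha\mathbb P(A_\alpha)}\Big|\le\sum_\alpha\sum_{\alpha'\in\mathcal V_\alpha}\mathbb P(A_\alpha)\mathbb P(A_{\alpha'})+\sum_\alpha\sum_{\alpha'\in\mathcal V_\alpha\setminus\{\alpha\}}\mathbb P(A_\alpha\cap A_{\alpha'}).$$

**Lemma B.5** ([23, Chapter VIII]; stationary phase, applied locally in $k$ variables). *Let $a$ be smooth and compactly supported. Let $\Phi$ range over a $C^\infty$-compact family of real functions. Suppose that at each point of the support of $a$, each $\Phi$ has a nonzero gradient or a Hessian of rank at least $k$. Then $\int e^{it\Phi}a\,dx=O(|t|^{-k/2})$, uniformly in $\Phi$.*
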